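# Minimax Rates for Pairwise Synchronization of Smooth Curves under Linear Spline Warping

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Curves that vary in both timing and amplitude are often synchronized in pairs. For linear spline warping functions with known knots, the error bound of Tang & Müller (2008) is at best of order $\delta+m^{-1/5}$, where $\delta$ is the size of the amplitude variation and $m$ is the number of noisy measurements per curve. We obtain the rate $m^{-1/2}+\delta^{3/5}m^{-1/5}$, provided that the synchronized curves and their template are twice continuously differentiable and have nonzero slope at the knots. Consistency then does not require $\delta\to0$. If the warping functions change slope at every knot, the rate improves to $m^{-1/2}+\min(\delta^{3/5}m^{-1/5},m^{-2/5})$. Under Gaussian noise these rates are minimax, locally in the template, among estimators based on the two curves. They extend to every higher integer order of smoothness. One bandwidth depends on $\delta$, and choosing it from the data costs at most a power of $\log m$. Without the slope condition we obtain the rate $\delta+m^{-1/2}$ for templates with no flat stretch, and show that it cannot in general be improved.

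*Some key words:* Amplitude variation; Change-point; Curve registration; Functional data analysis; Minimax rate; Time warping.

## 1. INTRODUCTION

Samples of curves commonly differ both in the height of their features and in the times at which these features occur, and separating the two kinds of variation is a basic task of functional data analysis (Marron et al., 2015). Established approaches match landmarks (Kneip & Gasser, 1992) or minimize a penalized distance between curves (Wang & Gasser, 1997; Ramsay & Li, 1998); see Wu (2026) for a recent proposal of the second kind. The difficulty is that a small change of amplitude can look like a small change of time scale.

Tang & Müller (2008) studied this problem for curves that are warped versions of $\mu+\delta Z_i$, where $\mu$ is a fixed template, the $Z_i$ are smooth random functions and the warping functions are linear splines. Their Theorem 1 bounds the uniform error of a penalized least squares estimator of the warping between two curves by

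$$O\{(\delta^2+\lambda)^{1/2}\}+O_p(m^{-1/5}),\tag{1}$$

where $\lambda$ is the penalty parameter. The method has since been extended to metric-space-valued trajectories (Chen & Müller, 2022) and to multivariate curves (Carroll & Müller, 2023), with rates that are inherited from a presmoothing step.

When the curves have exactly the same shape, parametric transformations of time can be estimated at rate $m^{-1/2}$ (Härdle & Marron, 1990; Kneip & Engel, 1995; Vimond, 2010). This suggests that the best possible version of (1) is $\delta+m^{-1/2}$. The term $\delta$ also seems natural in view of Chakraborty & Panaretos (2021), who proved that general warping functions are identifiable for processes of rank one, gave counterexamples for higher ranks, and bounded the resulting bias.

We show that in the spline model the term $\delta$ can be avoided. A linear spline warping leaves kinks in a smooth curve, and smooth amplitude variation cannot reproduce them. If the template and the synchronized curves have nonzero slope at the knots, then (1) can be replaced by

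$$O_p\bigl(m^{-1/2}+\delta^{3/5}m^{-1/5}\bigr),\tag{2}$$

for a new estimator. The second term is a weighted geometric mean of $\delta$ and $m^{-1/2}$. Hence (2) is never worse than $\delta+m^{-1/2}$, is of smaller order whenever $m^{1/2}\delta\to\infty$, and tends to zero even when $\delta$ is fixed. We also determine how the rate depends on the smoothness and on the size of the kinks, and prove a matching lower bound.

Estimating a kink in one regression function is a classical problem (Müller, 1992; Goldenshluger et al., 2006; Cheng & Raimondo, 2008), and the rate $m^{-2/5}/\kappa$ for locating a kink of size $\kappa$ is known from that literature. Here the kinks may be too small to locate, and the target is the whole warping function. Moreover, when $\delta$ is small the unknown template must be cancelled between two curves with greater accuracy than that with which it can be estimated.

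## 2. MODELS AND METHODS

### 2.1. *Noisy curves with phase and amplitude variation*

We take the time domain to be $[0,1]$ and observe

$$y_{il}=Y_i(l/m)+\epsilon_{il},\qquad Y_i=X_i\circ h_i^{-1},\qquad X_i=\mu+\delta Z_i\qquad(l=1,\dots,m),\tag{3}$$

where $\delta\in[0,1]$ may depend on $m$. The two curves to be synchronized are labelled $i=1,2$, and the target is the pairwise warping function $g=h_1\circ h_2^{-1}$.

Fix known knots $0=a_0<a_1<\dots<a_{p+1}=1$, with $p\ge1$ and smallest spacing $a$, and a known constant $\omega>1$. Let $\mathcal W$ be the set of continuous functions $h$ with $h(0)=0$ and $h(1)=1$ that are affine on each $[a_j,a_{j+1}]$, with slope $\nu_j(h)\in[\omega^{-1},\omega]$. The smallest kink of $h$ is

$$\kappa(h)=\min_{1\le j\le p}|\nu_j(h)-\nu_{j-1}(h)|,$$

which may be zero. We write $\|f\|$ for the supremum norm on $[0,1]$ and $\|f\|_{(s)}=\max_{0\le k\le s}\|f^{(k)}\|$.

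*Assumption* 1. The errors are independent of each other and of the curves, with mean zero and variance at most $\sigma^2$.

*Assumption* 2. For a known integer $s\ge2$, the functions $\mu$ and $Z_i$ belong to $C^s[0,1]$.

*Assumption* 3. The functions $h_i$ belong to $\mathcal W$.

*Assumption* 4. The template satisfies $\mu'(a_j)\ne0$ for $j=1,\dots,p$.

With $s=2$, Assumptions 1–3 are part of the setting of Tang & Müller (2008). Assumption 4 is additional, and §3.2 describes what happens without it. We do not need their centring conditions on $h_i$ and $Z_i$, independence of $h_i$ and $Z_i$, or their requirement that $g$ itself be a spline with knots $a_j$. If $g$ is such a spline, its coefficients are the values $g(a_j)$, so our uniform bounds also apply to the coefficient vector.

### 2.2. *Identifying spline warping functions*

Suppose that $X_i'(a_j)\ne0$ for all $j$. Let $u\in\mathcal W$ be such that $Y_i\circ u$ is continuously differentiable, with nonzero derivative at the knots. We have $Y_i\circ u=X_i\circ\gamma$, where $\gamma=h_i^{-1}\circ u$ is piecewise affine and $X_i'\circ\gamma$ is nonzero at every possible break point of $\gamma$. Thus $\gamma$ has no kink. Since it fixes 0 and 1, it is the identity, and $u=h_i$.

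This argument suggests choosing warping functions that make each synchronized curve look smooth. To profit from a small $\delta$, we also require the difference of the synchronized curves to look smooth over wider windows, since at the true warping functions this difference is $\delta(Z_1-Z_2)$.

### 2.3. *The synchronization criterion*

Let $\bar Y_i$ be the step function equal to $y_{il}$ on $((l-1)/m,l/m]$, and let $I(x,b)=[x-b,x+b]\cap[0,1]$. Define

$$[f]_I=\sup_{J\subset I}\Bigl|\int_Jf\Bigr|,\qquad D(f;x,b)=b^{-1}\inf_P\,[f-P]_{I(x,b)},$$

where $J$ ranges over intervals and $P$ over polynomials of degree less than $s$. Measuring fit through sums of residuals over intervals follows Davies & Kovac (2001). The bandwidths are

$$b_0=m^{-1/(2s+1)},\qquad b(\delta)=\min\{1,(m\delta^2)^{-1/(2s+1)}\},$$

so that $b_0\le b(\delta)\le1$. With $v=ab_0$, the slope of $f$ at a knot is measured by

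$$S_j(f)=v^{-2}\int_{a_j}^{a_j+v}\{f(t)-f(t-v)\}\,dt.$$

Put $\rho(x)=\min_{1\le j\le p}|x-a_j|$ and $w(z)=(1+z)^{3/4}$. For $u,u_1,u_2\in\mathcal W$, let

$$Q_i(u)=\sup_{0\le x\le1}\frac{D(\bar Y_i\circ u;x,b_0)}{b_0^s\,w\{\rho(x)/b_0\}}+\max_{1\le j\le p}\frac1{|S_j(\bar Y_i\circ u)|},$$

$$\mathcal C_b(u_1,u_2)=Q_1(u_1)+Q_2(u_2)+(mb)^{1/2}\max_{1\le j\le p}D(\bar Y_1\circ u_1-\bar Y_2\circ u_2;a_j,b).\tag{4}$$

The weight $w$ grows fast enough to control the noise in all windows without a logarithmic factor, and slowly enough for a misplaced kink to be detected. The second term of $Q_i$ prevents a candidate from hiding a knot at a stationary point of the curve.

The criterion is continuous on the compact set $\mathcal W^2$, with values in $[0,\infty]$. We let $(\hat h_1,\hat h_2)$ be a measurable minimizer of $\mathcal C_{b(\delta)}$ and set

$$\hat g=\hat h_1\circ\hat h_2^{-1}.\tag{5}$$

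### 2.4. *Rates of convergence*

Fix $\mu_0\in C^s[0,1]$ satisfying Assumption 4, and constants $\eta\ge0$ and $L\ge1$. For $\kappa\ge0$, let $\mathcal F(\delta,\kappa)$ consist of all $(\mu,Z_1,Z_2,h_1,h_2)$ that satisfy Assumptions 2 and 3 and

$$\|\mu-\mu_0\|_{(s)}\le\eta,\qquad\|Z_i\|_{(s)}\le L,\qquad\min_{1\le j\le p}|X_i'(a_j)|\ge1/L,\qquad\kappa(h_i)\ge\kappa\qquad(i=1,2).$$

Probabilities over such classes are conditional on the curves. With $1/0=\infty$, define

$$r_m(\delta,\kappa)=m^{-1/2}+\min\bigl\{\delta^{3/(2s+1)}m^{-(s-1)/(2s+1)},\ \kappa^{-1}m^{-s/(2s+1)}\bigr\}.\tag{6}$$

**Theorem 1.** *There is an $\eta_0>0$, depending only on $\mu_0$, $s$, $\omega$ and the knots, such that under Assumption 1, for every $\eta\le\eta_0$ and $L\ge1$,*

$$\lim_{A\to\infty}\ \sup_{m,\delta,\kappa}\ \sup_{\mathcal F(\delta,\kappa)}\mathrm{pr}\{\|\hat g-g\|>A\,r_m(\delta,\kappa)\}=0.\tag{7}$$

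*The same holds for the event $\max_i\|\hat h_i-h_i\|>A\,r_m(1,\kappa)$.*

The estimator does not use $\mu_0$, $\eta$, $L$, $\kappa$ or $\sigma$. For random curves the theorem takes the following form.

**Corollary 1.** *Let Assumptions 1–4 hold with $s=2$, where $\mu$ and the laws of the $(Z_i,h_i)$ do not depend on $m$. Suppose that either $\delta\to0$, or $\delta$ is fixed and $\mathrm{pr}\{X_i'(a_j)=0\}=0$ for $i=1,2$ and $j=1,\dots,p$. Then*

$$\|\hat g-g\|=O_p(m^{-1/2}+\delta^{3/5}m^{-1/5}),\qquad\|\hat h_i-h_i\|=O_p(m^{-1/5}).$$

*If in addition $\kappa(h_1),\kappa(h_2)>0$ almost surely, as is the case when each vector $\{h_i(a_1),\dots,h_i(a_p)\}$ has a density, then*

$$\|\hat g-g\|=O_p\{m^{-1/2}+\min(\delta^{3/5}m^{-1/5},m^{-2/5})\},\qquad\|\hat h_i-h_i\|=O_p(m^{-2/5}).$$

For example, if $\delta=m^{-1/4}$, then (1) is at best of order $m^{-1/5}$, whereas the two pairwise rates above are $m^{-7/20}$ and $m^{-2/5}$. The bounds for $h_i$ remove the term in $\delta$ and $\lambda$ from Corollary 1 of Tang & Müller (2008), and require no averaging over a sample of curves.

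Any upper bound $\bar\delta\le1$ may be used in place of $\delta$, giving the rate $r_m(\bar\delta,\kappa)$. Alternatively, the bandwidth can be selected in the spirit of Lepski (1990). Let $\mathcal B=\{b_0,2b_0,4b_0,\dots\}\cap[0,1]$. Find the largest $b\in\mathcal B$ for which some pair $(u_1,u_2)$ satisfies $\mathcal C_{b'}(u_1,u_2)\le\log m$ for all $b'\in\mathcal B$ with $b'\le b$. Set $\hat g^*=u_1\circ u_2^{-1}$ for such a pair, and let $\hat g^*$ be the identity if there is no such $b$.

**Corollary 2.** *Under the conditions of Theorem 1, there is a constant $A$ such that*

$$\lim_{m\to\infty}\ \sup_{\delta,\kappa}\ \sup_{\mathcal F(\delta,\kappa)}\mathrm{pr}\{\|\hat g^*-g\|>(\log m)^Ar_m(\delta,\kappa)\}=0.$$

## 3. OPTIMALITY

### 3.1. *A matching lower bound*

The rate (6) is sharp jointly in $m$, $\delta$ and $\kappa$, for $\kappa$ below a fixed constant.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$, and let $\eta>0$ and $L\ge2/\min_{1\le j\le p}|\mu_0'(a_j)|$. There are positive constants $c_0$, $\kappa_0$ and $m_0$ such that, for all $m\ge m_0$, $\delta\in[0,1]$ and $\kappa\in[0,\kappa_0]$,*

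$$\inf_{\tilde g}\ \sup_{\mathcal F(\delta,\kappa)}\mathrm{pr}\{\|\tilde g-g\|\ge c_0\,r_m(\delta,\kappa)\}\ge1/4,$$

*where the infimum is over all estimators based on the measurements of the two curves. If $\kappa=0$ and $\mu_0\in C^{s+1}[0,1]$, the bound also holds with $\eta=0$.*

The last assertion shows that (2) cannot be improved uniformly even if the template is known. In particular, further independent curves would not improve it.

### 3.2. *Stationary points at the knots*

If $\mu'(a_j)=0$, a kink of the warping function at $a_j$ need not produce a kink in the curve. For this case, let $\check g=u_1\circ u_2^{-1}$, where $(u_1,u_2)\in\mathcal W^2$ minimizes $[\bar Y_1\circ u_1-\bar Y_2\circ u_2]_{[0,1]}$. For a fixed template $\mu$, let $\mathcal G$ be the set of all $(Z_1,Z_2,h_1,h_2)$ with $Z_i\in C^2[0,1]$, $\|Z_i\|_{(2)}\le L$ and $h_i\in\mathcal W$.

**Theorem 3.** *Let $\mu\in C^2[0,1]$ be constant on no nondegenerate interval.*

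(i) *Under Assumption 1, there is a constant $A$ such that $\sup_{\mathcal G}E\|\check g-g\|\le A(\delta+m^{-1/2})$ for all $m$ and $\delta$.*

(ii) *Suppose that $\mu\in C^3[0,1]$, that $\mu'(a_j)=0$ for some $j\in\{1,\dots,p\}$, and that the errors are as in Theorem 2. There is a $c_0>0$ such that, for all $m$ and $\delta$, and even if $\mu$ is known,*

$$\inf_{\tilde g}\sup_{\mathcal G}\mathrm{pr}\{\|\tilde g-g\|\ge c_0(\delta+m^{-1/2})\}\ge1/4.$$

By conditioning on the curves, part (i) replaces (1) by $O_p(\delta+m^{-1/2})$ with no assumption beyond those of Tang & Müller (2008). Part (ii) shows that Assumption 4 cannot be dropped from Theorem 1.

The further gain in Theorem 1 relies on the warping functions being exactly linear splines with the stated knots. We make no such claim when the splines only approximate smooth warping functions. Our results concern global minimizers of a nonconvex criterion in $2p$ variables, and we have not studied their numerical performance.

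## APPENDIX

### *Auxiliary results and proofs*

The letter $K$ denotes constants that depend only on the knots, $\omega$, $s$ and $\mu_0$. Given $M\ge2$, the letter $C$ denotes quantities of the form $KM^K$. Both may change from line to line. We often use

$$b_0^s=(mb_0)^{-1/2},\qquad b_0^{s-1}=(mb_0^3)^{-1/2},\qquad\delta b^s\le(mb)^{-1/2}\quad\text{for }b\le b(\delta),$$

and

$$\{mb(\delta)^3\}^{-1/2}=\max\{m^{-1/2},\ \delta^{3/(2s+1)}m^{-(s-1)/(2s+1)}\}.\tag{A1}$$

For $u,h\in\mathcal W$, put $\gamma=h^{-1}\circ u$, $d=\|u-h\|$ and $c_j=u^{-1}\{h(a_j)\}$. The slopes of $\gamma$ lie in $[\omega^{-2},\omega^2]$, and its break points are among the $a_j$ and $c_j$. Moreover, $\gamma(c_j)=a_j$ and $|c_j-a_j|\le\omega d$. For $j=0,\dots,p$, let $\ell_j$ be the affine function on the real line determined by

$$\ell_j(t)=t+\{u(t)-h(t)\}/\nu_j(h)\qquad(a_j\le t\le a_{j+1}).$$

Then $\gamma=\ell_j$ on $[a_j,a_{j+1}]\cap[c_j,c_{j+1}]$, which contains $[a_j+\omega d,a_{j+1}-\omega d]$. Writing id for the identity, we have

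$$\|\ell_j-\mathrm{id}\|\le Kd,\qquad\ell_j(a_j)-\ell_{j-1}(a_j)=\{u(a_j)-h(a_j)\}\Bigl\{\frac1{\nu_j(h)}-\frac1{\nu_{j-1}(h)}\Bigr\}.\tag{A2}$$

For the pair $(u_i,h_i)$ these objects are written $\gamma_i$, $d_i$, $c_{ij}$ and $\ell_{ij}$. With $g_u=u_1\circ u_2^{-1}$,

$$(g_u-g)\circ u_2=h_1\circ\gamma_1-h_1\circ\gamma_2,\qquad\text{so that}\quad\|g_u-g\|\le\omega^2(d_1+d_2).\tag{A3}$$

**Lemma A1.** *The map $f\mapsto D(f;x,b)$ is a seminorm, $bD(f;x,b)$ is nondecreasing in $b$, and $D(f;x,b)\le\|f\|_{(s)}b^s$ for $f\in C^s[0,1]$. Suppose that $I=[x-b,x+b]\subset[0,1]$ contains intervals $J_-$ and $J_+$ of length $b/2$, and that $|f-P_\pm|\le\zeta$ on $J_\pm$ for polynomials $P_\pm$ of degree less than $s$. Then*

$$\sup_I|P_+-P_-|\le K\{D(f;x,b)+\zeta\}.$$

*Proof.* The first assertions follow from the definition and Taylor's theorem. An affine map of $J_\pm$ onto $[0,1]$ sends $I$ into $[-3,4]$. All norms on the polynomials of degree less than $s$ are equivalent, so for every such polynomial $P$,

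$$\sup_I|P_\pm-P|\le Kb^{-1}[P_\pm-P]_{J_\pm}\le K(b^{-1}[f-P]_I+\zeta).$$

Add the two inequalities and take the infimum over $P$. ∎

Let $R_i=\bar Y_i-Y_i$ and define

$$N(b)=\max_{i=1,2}\ \sup_{0\le y\le1}\frac{(m/b)^{1/2}[R_i]_{I(y,\omega b)}}{w\{\min_{1\le j\le p}|y-h_i(a_j)|/b\}}.$$

**Lemma A2.** *Let $1/m\le b\le1$. Under Assumption 1, conditionally on the curves, $E\{N(b)^2\}\le K(\sigma^2+\max_i\|X_i'\|^2)$. For all $u\in\mathcal W$ and $x\in[0,1]$,*

$$D(R_i\circ u;x,b)\le KN(b)(mb)^{-1/2}\,w\bigl[\{\rho(x)+\|u-h_i\|\}/b\bigr],\tag{A4}$$

$$[R_i\circ u]_{[0,1]}\le KN(1)m^{-1/2},\qquad|S_j(R_i\circ u)|\le KN(1)b_0^{1/2}.\tag{A5}$$

*Proof.* The function $R_i$ is the step function of the errors plus a function bounded by $\omega\|X_i'\|/m$. The primitive of this step function interpolates linearly the partial sums of the errors, divided by $m$. An interval $I$ of length at most $Kb$ meets at most $Kmb$ design cells, so Doob's inequality gives

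$$E([R_i]_I^2)\le K(\sigma^2+\|X_i'\|^2)\,b/m.$$

Every $y$ lies within $b$ of a grid point $y_k=kb\in[0,1]$. Then $I(y,\omega b)\subset I\{y_k,(\omega+1)b\}$, and the weights at $y$ and $y_k$ differ by at most a factor of 2. Bound the squared supremum by the sum over $k$. The moment bound follows because

$$\sum_k\{1+\min_j|y_k-h_i(a_j)|/b\}^{-3/2}\le K.$$

Changing variables on each affine piece of $u$ gives $[R_i\circ u]_I\le(p+1)\omega[R_i]_{u(I)}$. We also have $u\{I(x,b)\}\subset I\{u(x),\omega b\}$ and $\min_j|u(x)-h_i(a_j)|\le\omega\rho(x)+\|u-h_i\|$. This proves (A4) and the first part of (A5). The second part follows from $m^{-1/2}b_0^{-2}=b_0^{s-3/2}\le b_0^{1/2}$. ∎

**Lemma A3.** *Fix $i$ and omit it from the notation. Suppose that $\|X\|_{(s)}\le M$, that $|X'(a_j)|\ge1/M$ for $j=1,\dots,p$, that $N(b_0),N(1)\le M$, and that $m\ge C$ for a sufficiently large $C$. Then $Q(h)\le C$. Every $u\in\mathcal W$ with $Q(u)\le M$ satisfies*

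$$d\le Cb_0^{s-1},\qquad\max_{1\le j\le p}|\ell_j(a_j)-\ell_{j-1}(a_j)|\le Cb_0^s,\qquad\kappa(h)\,d\le Cb_0^s.\tag{A6}$$

*Proof.* Each smallness requirement below has the form $Cb_0^{1/2}\le1$, and is therefore ensured by $m\ge C$. For Lipschitz $f$, the number $S_j(f)$ is an average of $f'$ over $[a_j-v,a_j+v]$. By (A5), $|S_j(\bar Y\circ h)|\ge1/M-Cb_0^{1/2}\ge1/(2M)$. Together with Lemma A1 and (A4), this gives $Q(h)\le C$.

Now let $Q(u)\le M$, and put $B=\{a_j,c_j:1\le j\le p\}$. Since $\bar Y\circ u=X\circ\gamma+R\circ u$,

$$1/M\le|S_j(\bar Y\circ u)|\le\omega^2|X'\{\gamma(a_j)\}|+Cb_0^{1/2}.$$

Recall that $\gamma(c_j)=a_j$ and that $\rho\le\omega d$ on $B$. Using $Q(u)\le M$ and (A4), we obtain

$$|X'\{\gamma(x)\}|\ge1/C,\qquad D(X\circ\gamma;x,b_0)\le Cb_0^s\,w(d/b_0)\qquad(x\in B).\tag{A7}$$

Split $B$ into clusters by cutting at every gap longer than $b_0/2$. Each of the families $\{a_j\}$ and $\{c_j\}$, with 0 and 1 included, has spacings at least $a/\omega^2>b_0$. Among any three points of $B$, two belong to the same family. Hence a cluster has the form $\{x,x'\}$ with $x\le x'\le x+b_0/2$.

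On $J_-=[x-b_0/2,x]$ and $J_+=[x',x'+b_0/2]$, the function $\gamma$ agrees with affine functions $\ell_-$ and $\ell_+$. On $I=[x-b_0,x+b_0]$, both take values within $2\omega^2b_0$ of $\gamma(x)$. This range is contained in $[0,1]$, and $|X'|\ge1/C$ on it by (A7). On $I$, each $X\circ\ell_\pm$ is within $Cb_0^s$ of its Taylor polynomial of degree $s-1$ at $x$. The mean value theorem, Lemma A1 and (A7) give

$$\sup_I|\ell_+-\ell_-|\le C\sup_I|X\circ\ell_+-X\circ\ell_-|\le Cb_0^s\,w(d/b_0).$$

Because $\ell_+-\ell_-$ is affine, it follows that for all $t$

$$|\ell_+(t)-\ell_-(t)|\le Cb_0^{s-1}w(d/b_0)(b_0+|t-x|).\tag{A8}$$

There are at most $2p$ clusters. The affine functions that represent $\gamma$ outside the clusters therefore differ from one another by at most $Cb_0^{s-1}w(d/b_0)$ on $[0,1]$. The first of them vanishes at 0 and the last equals 1 at 1. So each is within this bound of the identity at both endpoints, and hence throughout $[0,1]$. Inside a cluster $\gamma$ is affine, so the bound extends to $\|\gamma-\mathrm{id}\|$. Consequently

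$$d\le Cb_0^{s-1}(1+d/b_0)^{3/4}.$$

Since $s\ge2$, this forces $d/b_0\le C$, and then $d\le Cb_0^{s-1}$.

It follows that the pieces $\ell_{j-1}$ and $\ell_j$ of $\gamma$ are separated only by the one or two clusters formed by $a_j$ and $c_j$, which lie within $Cb_0$ of $a_j$. Taking $t=a_j$ in (A8) gives the second bound in (A6). The third follows from (A2), because $d=\max_j|u(a_j)-h(a_j)|$. ∎

**Lemma A4.** *There is an $\eta_0>0$, depending only on $\mu_0$, $s$, $\omega$ and the knots, with the following property. Let $\|\mu-\mu_0\|_{(s)}\le\eta_0$, $\|Z_i\|_{(s)}\le M$ and $|X_i'(a_j)|\ge1/M$ for $i=1,2$ and $j=1,\dots,p$. Let $b_0\le b\le b(\delta)$, let $N(b_0),N(b),N(1)\le M$, and let $m\ge C$ for a sufficiently large $C$. Then $\mathcal C_b(h_1,h_2)\le C$, and*

$$\mathcal C_b(u_1,u_2)\le M\quad\text{implies}\quad\|g_u-g\|\le C(mb^3)^{-1/2}.$$

*Proof.* We take $\eta_0\le1$, so that Lemma A3 applies to both curves with $KM$ in place of $M$. By Lemma A1 and (A4), the last term of (4) at $(h_1,h_2)$ is at most

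$$(mb)^{1/2}\delta b^s\|Z_1-Z_2\|_{(s)}+KN(b)\le\|Z_1-Z_2\|_{(s)}+KN(b).\tag{A9}$$

This proves the first assertion.

Let $\varepsilon\in(0,1/2]$ be a constant to be fixed below. Until then, $C$ may depend on $\varepsilon$ but $K$ does not. Choose $\eta_0$ and $b_*\le\min(\varepsilon,a/2)$ so small that every admissible $\mu$ satisfies, for $j=1,\dots,p$,

$$|\mu'(a_j)|\ge|\mu_0'(a_j)|/2,\qquad|\mu''(t)-\mu''(a_j)|\le\varepsilon\quad\text{for }|t-a_j|\le2b_*.\tag{A10}$$

Put $\beta=\min(b,b_*)$, so that $b_*b\le\beta\le b$. It suffices to prove the bound with $\beta$ in place of $b$.

Let $\mathcal C_b(u_1,u_2)\le M$. By (A2) and (A6),

$$z=\max_{i,j}\|\ell_{ij}-\mathrm{id}\|+\omega\max_id_i\le C_1b_0^{s-1},$$

where $C_1\ge1$ is of the form $KM^K$. If $\beta\le C_1b_0/\varepsilon$, then (A3) gives $\|g_u-g\|\le C(mb_0^3)^{-1/2}\le C(m\beta^3)^{-1/2}$, as required. We may therefore assume that $\beta\ge b_0$ and $z\le\varepsilon\beta$.

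Put $e_k=\ell_{1k}-\ell_{2k}$ and $\bar e=\max_{0\le k\le p}\|e_k\|$. Fix $j\in\{1,\dots,p\}$, and let

$$I=[a_j-\beta,a_j+\beta],\qquad J_-=[a_j-\beta,a_j-\beta/2],\qquad J_+=[a_j+\beta/2,a_j+\beta].$$

Then $\gamma_i=\ell_{i,j-1}$ on $J_-$ and $\gamma_i=\ell_{ij}$ on $J_+$, and these affine functions map $I$ into $[0,1]$. Let $F=X_1\circ\gamma_1-X_2\circ\gamma_2$. The bound on the criterion, (A4) with $d_i\le Cb$, and the monotonicity in Lemma A1 give

$$D(F;a_j,\beta)\le(b/\beta)D(F;a_j,b)\le C(m\beta)^{-1/2}.\tag{A11}$$

Consider first the amplitude part of $F$. By (A2) and (A6), $|\ell_{ij}-\ell_{i,j-1}|\le Cb_0^s+Cb_0^{s-1}\beta\le C\beta^s$ on $I$. Let $P$ be the Taylor polynomial of degree $s-1$ at $a_j$ of $\delta(Z_1\circ\ell_{1,j-1}-Z_2\circ\ell_{2,j-1})$. Then, on both $J_-$ and $J_+$,

$$|\delta(Z_1\circ\gamma_1-Z_2\circ\gamma_2)-P|\le C\delta\beta^s\le C(m\beta)^{-1/2}.\tag{A12}$$

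For the template part, let $k\in\{j-1,j\}$ and $t\in I$. We have $\mu\{\ell_{1k}(t)\}-\mu\{\ell_{2k}(t)\}=e_k(t)\mu'(\xi)$ for some $\xi$ with $|\xi-t|\le z\le\varepsilon\beta$. By (A10),

$$|\mu'(\xi)-\mu'(a_j)-\mu''(a_j)(t-a_j)|\le K\varepsilon\beta.$$

Since $|e_k(t)-e_k(a_j)|\le2\bar e\beta$ and $\beta\le\varepsilon$, it follows that

$$\bigl|\mu\{\ell_{1k}(t)\}-\mu\{\ell_{2k}(t)\}-\mu'(a_j)e_k(t)-\mu''(a_j)e_k(a_j)(t-a_j)\bigr|\le K\varepsilon\beta\bar e.\tag{A13}$$

Let $\phi=e_j-e_{j-1}$. We apply Lemma A1 to $F$ using (A11)–(A13). The polynomial $P$ cancels, and

$$\sup_{t\in I}|\mu'(a_j)\phi(t)+\mu''(a_j)\phi(a_j)(t-a_j)|\le\beta\Delta,\qquad\Delta=C(m\beta^3)^{-1/2}+K\varepsilon\bar e.$$

The function inside the modulus is affine. Its value at $a_j$ gives $|\phi(a_j)|\le K\beta\Delta$, and its slope then gives $|\phi'|\le K\Delta$. Thus $\|e_j-e_{j-1}\|\le K\Delta$ for every $j$.

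Since $e_0(0)=e_p(1)=0$, every $e_k$ is bounded by $K\Delta$ at 0 and at 1. Therefore

$$\bar e\le C(m\beta^3)^{-1/2}+K\varepsilon\bar e.$$

We now fix $\varepsilon$ so that $K\varepsilon\le1/2$, and obtain $\bar e\le C(m\beta^3)^{-1/2}$.

Finally, $g_u-g$ is affine on $u_2([a_j,a_{j+1}])\cap h_2([a_j,a_{j+1}])$ for $j=0,\dots,p$. This interval contains $u_2([a_j+z,a_{j+1}-z])$, which has length at least $a/(2\omega)$, and on which $|g_u-g|\le\omega\bar e$ by (A3). Hence $|g_u-g|\le K\bar e$ on the whole interval. The remaining intervals lie between $u_2(a_j)$ and $h_2(a_j)$. On them $g_u-g$ is again affine, and the bound follows from its values at the endpoints. ∎

**Lemma A5.** *Let $\mu\in C^1[0,1]$ be constant on no nondegenerate interval. There is a constant $A$ such that, for all $u_1,u_2,h_1,h_2\in\mathcal W$,*

$$\|g_u-g\|\le A\,[\mu\circ\gamma_1-\mu\circ\gamma_2]_{[0,1]}.$$

*Proof.* Let $\tau=\|g_u-g\|>0$. The break points of $g_u-g$ belong to the two families $\{u_2(a_j)\}$ and $\{h_2(a_j)\}$, each with spacings at least $a/\omega$. The maximum of $|g_u-g|$ is attained at an interior break point, and one of the two adjacent affine pieces has length at least $a/(2\omega)$. On the nearest quarter of that piece, $g_u-g$ has constant sign and modulus at least $\tau/2$. By (A3), there is an interval $J$ of length at least $a/(8\omega^2)$ on which $\gamma_1-\gamma_2$ has constant sign and

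$$\tau/(2\omega)\le|\gamma_1-\gamma_2|\le\omega\tau.$$

There is a $c>0$ such that every subinterval of $[0,1]$ of length $a/(8\omega^4)$ contains an interval of length $3c$ on which $|\mu'|\ge c$. To see this, take a finite partition with cells of at most half that length, and use continuity of $\mu'$ at a point of each cell where it is nonzero. Choose such an interval inside $\gamma_2(J)$, and let $J'$ be the preimage under $\gamma_2$ of its middle third. If $\omega\tau\le c$, the mean value theorem gives

$$\Bigl|\int_{J'}(\mu\circ\gamma_1-\mu\circ\gamma_2)\Bigr|\ge\frac{c^2\tau}{2\omega^3}.$$

The quadruples with $\omega\tau\ge c$ form a compact set, on which the seminorm is continuous. It remains to show that it does not vanish there. For this we use invariance of total variation, as in Chakraborty & Panaretos (2021). If the seminorm vanishes, then $\mu\circ\gamma_1=\mu\circ\gamma_2$. Comparing total variations on $[0,t]$ gives $V\circ\gamma_1=V\circ\gamma_2$, where $V(t)=\int_0^t|\mu'|$ is strictly increasing. Hence $\gamma_1=\gamma_2$ and $\tau=0$. ∎

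**Lemma A6.** *Let $F$ be right-continuous, and let it agree on each $[a_j,a_{j+1})$, the last interval being closed, with a $C^s$ function on $[a_j,a_{j+1}]$ whose derivatives of orders $0,\dots,s$ are bounded by $\tau$. Suppose that the jumps of $F$ are bounded by $\zeta$. For $0<\beta\le a/2$ there is an $F^\beta\in C^s[0,1]$ that equals $F$ outside $p$ intervals of length $\beta$ and satisfies*

$$\|F^\beta-F\|\le K(\zeta+\tau\beta),\qquad\|F^\beta\|_{(s)}\le K(\zeta+\tau\beta)\beta^{-s}.$$

*Proof.* Let $P_j$ be the polynomial of degree at most $s$ whose $k$th derivative at 0 is the jump of $F^{(k)}$ at $a_j$, for $k=0,\dots,s$. On $[0,\beta]$ we have $|P_j^{(k)}|\le K(\zeta+\tau\beta)\beta^{-k}$. Fix a smooth function $\chi$ that equals 1 near 0 and vanishes on $[1,\infty)$, and set

$$F^\beta(t)=F(t)-\sum_{j=1}^pP_j(t-a_j)\,\chi\{(t-a_j)/\beta\}\,1_{\{t\ge a_j\}}.$$

All jumps up to order $s$ cancel, and the bounds follow from Leibniz's rule. ∎

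*Proof of Theorem* 1. Let $b=b(\delta)$ and $M\ge\max(2,L)$. By Lemma A2 and Markov's inequality, the event that $N(b_0),N(b),N(1)\le M$ has probability $1-O(M^{-2})$, uniformly in $m$, $\delta$, $\kappa$ and the class. We work on this event.

If $m\ge C$, Lemma A4 gives $\mathcal C_b(\hat h_1,\hat h_2)\le\mathcal C_b(h_1,h_2)\le C$. Apply Lemmas A3 and A4 with $M$ enlarged to this bound, and use (A3). For $m\ge C$, with a larger $C$, we obtain

$$\|\hat h_i-h_i\|\le C\min(b_0^{s-1},b_0^s/\kappa),\qquad\|\hat g-g\|\le C\min\{(mb^3)^{-1/2},b_0^s/\kappa\}.$$

By (A1), these bounds are at most $Cr_m(1,\kappa)$ and $Cr_m(\delta,\kappa)$, respectively. For $m<C$ the last two bounds are trivial, because the errors are at most 1 and $r_m\ge m^{-1/2}$. Since $M$ is arbitrary, the theorem follows. ∎

*Proof of Corollary* 1. Take $\mu_0=\mu$. The variables $\|Z_i\|_{(2)}$ are finite almost surely, and in either of the stated cases $1/|X_i'(a_j)|=O_p(1)$. Hence, for large $L$ and $m$, the curves belong to $\mathcal F(\delta,0)$ with probability as close to 1 as desired. Apply Theorem 1 conditionally on the curves. If $\kappa(h_i)>0$ almost surely, the same argument applies to $\mathcal F(\delta,\kappa)$ for a small fixed $\kappa\in(0,1]$, and $r_m(\delta,\kappa)\le r_m(\delta,1)/\kappa$. ∎

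*Proof of Corollary* 2. The set $\mathcal B$ has $O(\log m)$ elements, so Lemma A2 gives $\max_{b\in\mathcal B\cup\{1\}}N(b)=O_p\{(\log m)^{1/2}\}$. Lemmas A2 and A3 give $Q_i(h_i)=O_p(1)$. Both statements hold uniformly over the classes as $m\to\infty$.

Let $b^\circ$ be the largest element of $\mathcal B$ not exceeding $b(\delta)$, so that $b^\circ>b(\delta)/2$. By (A9), with probability tending to 1, $\mathcal C_b(h_1,h_2)\le\log m$ for all $b\in\mathcal B$ with $b\le b^\circ$. The selected pair then satisfies $\mathcal C_{b^\circ}\le\log m$. Lemmas A3 and A4 with $M=\log m$, together with (A1) and (A3), bound its error by $K(\log m)^Kr_m(\delta,\kappa)$ for large $m$. ∎

*Proof of Theorem* 2. We use the two-point method (Tsybakov, 2009, Ch. 2). Suppose that the mean vectors of the data under two parameter values have squared distance at most $\sigma^2$. The Kullback–Leibler divergence is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. Under one of the two values, any estimator therefore errs by at least half the distance between the targets with probability at least $1/4$.

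Put $\eta'=\min\{\eta,\min_j|\mu_0'(a_j)|/2\}$, and fix $\mu\in C^\infty[0,1]$ with $\|\mu-\mu_0\|_{(s)}\le\eta'/2$. In this proof $K$ may also depend on $\mu$. Let $\kappa_0\le1$ be small, and take $m_0$ so large that $b_0\le\min(\kappa_0,a/2)$.

The class shrinks as $\kappa$ increases, while $r_m(\delta,\kappa)$ is constant for $\kappa\le b_0$. We may thus assume that $\kappa\ge b_0$. Let $\tau=c\,r_m(\delta,\kappa)$ for a small constant $c\le1/2$, on which $K$ does not depend. Then

$$\tau\le2cb_0^{s-1}\le2c\kappa,\qquad\kappa\tau\le2cb_0^s.\tag{A14}$$

Let $q$ be the linear spline that vanishes at 0 and 1 and whose slope increases by 2 at each interior knot. Let $\Lambda$ be the linear spline equal to 1 at $a_1$ and to 0 at all other knots. Define

$$h_1=\mathrm{id}+\kappa q,\qquad h_2=\mathrm{id}-\kappa q,$$

$$u_1=h_1+\tau\nu_0(h_1)\nu_1(h_1)\Lambda,\qquad u_2=h_2-\tau\nu_0(h_2)\nu_1(h_2)\Lambda.$$

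For small $\kappa_0$ and $c$, all four functions belong to $\mathcal W$, and by (A14) all their kinks are at least $\kappa$. Since $\gamma_1(a_1)\ge a_1+\tau/\omega^3$ and $\gamma_2(a_1)\le a_1$, identity (A3) gives $\|g_u-g\|\ge\tau/\omega^4$. The coefficients of $\Lambda$ were chosen so that, by (A2),

$$\ell_{i1}(a_1)-\ell_{i0}(a_1)=-2\kappa\tau\qquad\text{for both }i=1\text{ and }i=2.\tag{A15}$$

The first parameter value is $(\mu,0,0,h_1,h_2)$, and the second has the form $(\tilde\mu,\tilde Z_1,0,u_1,u_2)$. Write $b=b(\delta)$. If $b>a/2$, then $\tau\le Kcm^{-1/2}$ by (A1). We take $\tilde\mu=\mu$ and $\tilde Z_1=0$. The curves under the two values differ by at most $K\tau$, so the squared distance between the mean vectors is at most $Kc^2$.

Suppose now that $b\le a/2$. Then $\delta>0$, $\delta b^s=(mb)^{-1/2}$, and $\tau\le2c\delta b^{s-1}$ by (A1). Define $F_i=\mu\circ\ell_{ij}-\mu$ on the $j$th knot interval; for small $c$, the function $\ell_{ij}$ maps this interval into $[0,1]$. On each knot interval, the derivatives of $F_i$ up to order $s$ are bounded by $K\tau$.

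The only jump of $F_i$ is at $a_1$. By (A15) it equals $-2\kappa\tau\mu'(\xi_i)$, where $|\xi_i-a_1|\le K\tau$. So the jump of $F_2$ is at most $K\kappa\tau$ in modulus, while that of $F_1-F_2$ is at most $K\tau^2\le K\tau b$. Using Lemma A6, put

$$\tilde\mu=\mu+F_2^{b_0},\qquad\tilde Z_1=\delta^{-1}(F_1-F_2)^b.$$

Since $\kappa\tau+\tau b_0\le4cb_0^s$ and $\tau b\le2c\delta b^s$, we have $\|\tilde\mu-\mu\|_{(s)}\le Kc$ and $\|\tilde Z_1\|_{(s)}\le Kc$. For small $c$, both parameter values therefore belong to $\mathcal F(\delta,\kappa)$.

After composition with $u_i$, the difference between the $i$th curves under the two values is

$$(F_2^{b_0}-F_2)+1_{\{i=1\}}\{(F_1-F_2)^b-(F_1-F_2)\}+(\mu+F_i-\mu\circ\gamma_i).$$

By Lemma A6, the first two terms are bounded by $Kc(m\beta)^{-1/2}$ and vanish outside $p$ intervals of length $\beta$, with $\beta=b_0$ and $\beta=b$, respectively.

Since $c_{ij}=a_j$ for $j\ne1$, the third term vanishes outside the interval between $a_1$ and $c_{i1}$, whose length is at most $K\tau\le Kb_0$. On that interval $\gamma_i$ is affine, and it agrees with $\ell_{i0}$ at the left endpoint and with $\ell_{i1}$ at the right endpoint. There $|\ell_{i1}-\ell_{i0}|\le2\kappa\tau+K\tau^2\le K\kappa\tau$. The third term is thus bounded by $K\kappa\tau\le Kc(mb_0)^{-1/2}$.

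For $\beta\in\{b_0,b\}$, the image under $u_i$ of an interval of length $K\beta$ contains at most $Km\beta$ design points. The squared distance between the mean vectors is therefore again at most $Kc^2$. Choosing $c$ with $Kc^2\le\sigma^2$ proves the first assertion, with $c_0=c/(2\omega^4)$.

For the last assertion, take $\mu=\mu_0$, $h_1=h_2=u_2=\mathrm{id}$ and $u_1=\mathrm{id}+\tau\Lambda$, with $\tau=c\,r_m(\delta,0)$. Now $F_2=0$, and $F_1=\mu\circ u_1-\mu$ has no jump. The same construction, which uses only $s+1$ derivatives of $\mu$, gives $\tilde\mu=\mu$. The first and third terms above vanish, and the second is bounded as before. ∎

*Proof of Theorem* 3. By (A5), for every $(u_1,u_2)$ the criterion $[\bar Y_1\circ u_1-\bar Y_2\circ u_2]_{[0,1]}$ differs from $[\mu\circ\gamma_1-\mu\circ\gamma_2]_{[0,1]}$ by at most $\zeta=2\delta L+KN(1)m^{-1/2}$. The latter seminorm vanishes at $(h_1,h_2)$, so it is at most $2\zeta$ at the minimizer. Lemmas A2 and A5 prove (i).

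For (ii), let $K$ depend on $\mu$, and keep $h_2=\mathrm{id}$ and $Z_2=0$. Let $\Lambda$ now be affine on $[0,a_j]$ and on $[a_j,1]$, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(a_j)=1$. Put $\tau=c\max(\delta,m^{-1/2})$ for a small $c$. The first parameter value has $h_1=\mathrm{id}+\tau\Lambda$ and $Z_1=0$. Let $G=\mu\circ h_1^{-1}-\mu$.

The only break point of $h_1^{-1}$ is mapped to $a_j$, where $\mu'$ vanishes. Hence $G$ is continuously differentiable. It is also piecewise $C^2$, and since $\mu\in C^3[0,1]$, the functions $G$, $G'$ and $G''$ are bounded by $K\tau$.

The second parameter value has the identity as its first warping function, so the two targets are at distance $\tau$. If $\delta\le m^{-1/2}$, take $Z_1=0$ for this value too. The squared distance between the mean vectors is then at most $m\|G\|^2\le Kc^2$.

If $\delta>m^{-1/2}$, approximate $G''$ in $L^1$ by a continuous function with the same bound, and integrate twice. This gives $\tilde G\in C^2[0,1]$, as close to $G$ in the supremum norm as desired, with $\|\tilde G\|_{(2)}\le K\tau$. Take $Z_1=\tilde G/\delta$. Then $\|Z_1\|_{(2)}\le Kc\le L$, and the mean vectors can be made arbitrarily close. In both cases the two-point argument proves (ii). ∎
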